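# Growth of Approximate Solutions in Nondifferentiable Programming with Sums of Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial plus a sum of $k$ terms $\|S_ix\|_{p_i}$, $1<p_i<\infty$, is minimized. Either the polynomial is convex and the constraints are convex polynomial inequalities, or the polynomial is an arbitrary quadratic and the constraints are linear. If the optimal value is finite, the least size of an $\epsilon$-optimal solution is shown to be of exact order $\epsilon^{-\beta}$, where $\beta$ belongs to an explicit finite set. Every member of this set is realized by an example. For Euclidean norms and $m$ quadratic constraints, in sufficiently high dimension, the positive exponents are precisely the integers with at most $k$ ones and at most $m$ zeros in binary notation. The examples disprove an existence theorem of Parida and Sen. They also measure what is lost when an interiority assumption in their duality theorem is dropped.

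**Key Words.** Nondifferentiable programming, unattained infima, approximate solutions, Frank–Wolfe theorem, duality theorems.

## 1. Introduction

Let $P$ be a polyhedral convex set in $\mathbb R^n$, and let $g_l$, $1\le l\le m$, be concave polynomials of degree at most $d_l$, where $d_l\ge2$. The subject of this paper is the program

$$
\text{(P):}\qquad\begin{aligned}&\text{minimize}\quad F(x)=f(x)+h(x),\qquad h(x)=\sum_{i=1}^k\|S_ix\|_{p_i},\\ &\text{subject to}\quad x\in X=\{x\in P: g_l(x)\ge0,\ 1\le l\le m\},\end{aligned}
$$

where the $S_i$ are matrices and $1<p_i<\infty$. Throughout, $X$ is nonempty and $\bar F=\inf_XF$ is finite.

**Condition 1.1.** Either

(a) $f$ is a convex polynomial, or

(b) $f$ is a polynomial of degree at most two, not necessarily convex, and $m=0$.

Parida and Sen sought conditions for the existence of an optimal solution in two settings: convex programs with a sublinear term (Ref. 1), and an indefinite quadratic form plus a sublinear term on a polyhedron (Ref. 2). Cases (a) and (b) correspond to these settings. The summands of $h$ are those of Mond (Ref. 3) and Mond and Schechter (Ref. 4).

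We determine how badly existence can fail. With $\|\cdot\|$ the Euclidean norm, put

$$
R(\epsilon)=1+\min\{\|x\|:x\in X,\ F(x)\le\bar F+\epsilon\},\qquad 0<\epsilon\le1 .
$$

Thus $R$ is bounded if and only if (P) has an optimal solution. To the $i$th norm we attach the maps

$$
\beta\mapsto\frac{q\beta+1}{q-1},\qquad q\in\{2,p_i\},\tag{1a}
$$

and to the $l$th constraint the maps

$$
\beta\mapsto d\beta,\qquad d\text{ even},\quad 2\le d\le d_l .\tag{1b}
$$

Let $E$ be the finite set of numbers obtained from $0$ by applying at most $n-1$ of these maps in succession, using each norm and each constraint at most once. In particular, $0\in E$.

Under Condition 1.1, we prove that $R(\epsilon)$ lies between two positive multiples of $\epsilon^{-\beta}$ for some $\beta\in E$ (Theorem 3.1), and that every $\beta\in E$ occurs (Theorem 4.1). For instance, an indefinite quadratic plus $k$ Euclidean norms on a polyhedron can only have one of the exponents $0,1,3,7,\dots,2^k-1$. For convex programs with two Euclidean norms, one quadratic constraint and $n\ge4$, the exponents are $0,1,2,3,5,6$, but never $4$.

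When $k=0$, we have $E=\{0\}$, and the result reduces to the existence theorems of Frank and Wolfe (Ref. 5) and Belousov and Klatte (Ref. 6). For rational $p_i$, the function $R$ is semialgebraic and so obeys some power law. The content of our theorems is the exact list of powers.

The closest quantitative work appears to be that of Nguyen (Ref. 7), who obtains the order $1/\epsilon$ for a convex model with one ellipsoidal norm and derives other rates from an assumed expansion at infinity. Lourenço, Muramatsu, and Tsuchiya (Ref. 8) bound the number of directions needed to approach an unattained value of a strictly feasible second-order cone program. Pataki and Touzov (Ref. 9) give lower bounds for the leading variables of strictly feasible semidefinite programs, extending Khachiyan's repeated-squaring example. Our chain examples follow Khachiyan's pattern. Products of the exponents $1/2$ and $1/p$ are also familiar from error bounds for convex systems (Refs. 10–11). All these works treat convex problems, and none classifies the possible orders of $R$.

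We write $A\lesssim B$ if $A\le CB$ with a constant $C$ independent of the varying quantities, and $A\asymp B$ if also $B\lesssim A$.

## 2. Preliminary Estimates

The first lemma is a standard decomposition of sequences; compare Ref. 12.

**Lemma 2.1.** Every sequence in $\mathbb R^n$ has a subsequence of the form

$$
x^\nu=y^\nu+\sum_{j=1}^r\lambda_j^\nu t_j,\qquad 0\le r\le n,\tag{2}
$$

where $t_1,\dots,t_r$ are orthonormal, the $y^\nu$ are orthogonal to them and converge, $\lambda_j^\nu>0$, and $\lambda_j^\nu/\lambda_{j+1}^\nu\to\infty$ for $1\le j\le r$. Here $\lambda^\nu_{r+1}=1$.

**Proof.** If there is a convergent subsequence, take $r=0$. Otherwise, pass to a subsequence with $x^\nu/\|x^\nu\|\to t_1$, and put $\lambda_1^\nu=t_1^Tx^\nu$. Then $\lambda_1^\nu\to\infty$, and the projections of $x^\nu$ on $t_1^\perp$ are $o(\lambda_1^\nu)$. Apply induction on the dimension to these projections. □

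**Lemma 2.2.** Let $1<p<\infty$ and $a\ne0$. Let $\sigma$ be the gradient of $\|\cdot\|_p$ at $a$, and put $e(v)=\|v\|_p-\sigma^Tv$. Then $e\ge0$, and there are linear maps $B_1,B_2$ with $B_1a=B_2a=0$ such that

$$
e(v)\asymp\|B_1v\|^2+\|B_2v\|^p\quad\text{for $v$ near $a$.}
$$

**Proof.** Nonnegativity is Hölder's inequality. Assume $\|a\|_p=1$. Write $v=(v',v'')$, where $v'$ consists of the coordinates in the support of $a$. Then $\sigma=(\sigma',0)$, and

$$
e(v)=\big(\|v\|_p-\|v'\|_p\big)+\big(\|v'\|_p-\sigma'^Tv'\big).
$$

Near $a$, the first term is comparable to $\|v''\|^p$. The second is smooth near $a'$ and vanishes at $a'$ together with its gradient. Its Hessian form there is

$$
(p-1)\Big[\sum_j|a'_j|^{p-2}u_j^2-\Big(\sum_j|a'_j|^{p-2}a'_ju_j\Big)^2\Big].
$$

By the Cauchy–Schwarz inequality, this is positive unless $u$ is a multiple of $a'$. Write $v'=\tau a'+u$ with $u\perp a'$. Homogeneity and Taylor's formula show that the second term is comparable to $\|u\|^2$. Take $B_1v=u$ and $B_2v=v''$. □

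The next lemma adapts to infinity the argument of Schulz (Ref. 13) for convex functions of finite type. The subspaces in its proof are also used in Ref. 14.

**Lemma 2.3.** Let $\varphi$ be a convex polynomial of degree at most $\delta$, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. There are linear maps $L_d$, for even $d$ with $2\le d\le\delta$, such that

$$
1+\varphi(x)\asymp1+\rho(x)\quad\text{on }\mathbb R^n,\qquad\text{where }\rho(x)=\sum_d\|L_dx\|^d .
$$

Moreover, if $\rho(t)=0$, then $\varphi(x+t)=\varphi(x)$ for all $x$.

**Proof.** We have $\varphi\ge0$, and we may assume $\varphi\not\equiv0$. For even $d\ge0$, let $V_d$ be the set of $t$ for which $\varphi(\lambda t)$ has degree at most $d$ in $\lambda$. This is a subspace, because

$$
0\le\varphi(\lambda(t+t'))\le\tfrac12\varphi(2\lambda t)+\tfrac12\varphi(2\lambda t').
$$

For $t\in V_0$, we get in the same way $0\le\varphi(x+\lambda t)\le\frac12\varphi(2x)$, so this polynomial in $\lambda$ is constant. Let $L_d$ be the orthogonal projection onto $V_d\cap V_{d-2}^\perp$. The last assertion follows, and it remains to prove the estimate on $W=V_0^\perp$.

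For $x\in W$ and $\lambda>0$, put $\Delta_\lambda x=\sum_d\lambda^{1/d}L_dx$. By convexity, $\varphi(\Delta_\lambda x)=O(\lambda)$ as $\lambda\to\infty$, for each fixed $x$. But $\varphi(\Delta_\lambda x)$ is a finite sum of powers of $\lambda$ whose coefficients are polynomials in $x$. Hence no power above the first occurs, and $\varphi(\Delta_\lambda x)/\lambda$ converges, uniformly on compact sets, to a polynomial $H(x)$. This polynomial is convex and nonnegative, and $H(\Delta_\lambda x)=\lambda H(x)$.

The zero set of $H$ is convex and contains $0$. It is a subspace, since a polynomial that vanishes on a convex set vanishes on its affine hull. Being invariant under $\Delta_\lambda$, it contains, with any $x$, the eigencomponents $L_dx$. However, if $L_dx\neq0$, then $H(L_dx)$ is the leading coefficient of $\varphi(\lambda L_dx)$, which is positive. Thus $H>0$ on $W\setminus\{0\}$.

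Every nonzero $x\in W$ equals $\Delta_{\rho(x)}\hat x$, with $\hat x$ in the compact set $\{x\in W:\rho(x)=1\}$. Therefore $\varphi(x)\asymp\rho(x)$ when $\rho(x)$ is large. When $\rho(x)$ is bounded, the estimate is clear. □

## 3. Growth Results

Let Condition 1.1 hold. Fix a sequence $x^\nu\in X$ of the form (2) with $F(x^\nu)\to\bar F$. Put

$$
y=t_{r+1}=\lim y^\nu,\qquad T=\operatorname{span}\{t_1,\dots,t_r\},\qquad z(\mu)=\sum_{j=1}^r\mu_jt_j .
$$

For $M\geq 2$, call $\mu\in\mathbb R^r$ *$M$-separated* if $\mu_j\ge M\mu_{j+1}$ for $1\le j\le r$, where $\mu_{r+1}=1$. For a linear map $L$, let $\iota(L)$ be the least $j\le r+1$ with $Lt_j\ne0$, and let $\iota(L)=\infty$ if there is none.

If $j=\iota(L)\le r$, then

$$
L(w+z(\mu))=\mu_j\big(Lt_j+O(1/M)\big),\tag{3}
$$

uniformly for $M$-separated $\mu$ and for $w$ in a bounded set. Consequently, for large $\nu$,

$$
\|Lx^\nu\|\asymp\lambda^\nu_{\iota(L)}\quad\text{whenever }\iota(L)\le r+1.\tag{4}
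$$

For $\iota(L)=r+1$, this just reflects $Lx^\nu\to Ly\ne0$.

Write each constraint $g(x)\ge0$ of $X$, including the linear inequalities that define $P$, as

$$
\varphi(x)\le g(0)+c^Tx,\qquad c=\nabla g(0),
$$

and apply Lemma 2.3 to $\varphi$. There are two kinds of constraints.

If $c\perp T$, then $\varphi(x^\nu)$ is bounded. By (4), all the $L_d$ vanish on $T$, so $g$ is invariant under translation by $T$. Let $X_0$ be the set defined by the constraints of this kind. It contains all the $y^\nu$ and $y$.

Otherwise, $j=\iota(c^T)\le r$. Since $\varphi\ge0$, (3) gives $c^Tt_j>0$. For each $d$ with $j'=\iota(L_d)\le r$, feasibility of $x^\nu$ gives

$$
(\lambda^\nu_{j'})^d\lesssim\lambda^\nu_j,\tag{5}
$$

so that $j<j'$. Call each such $(j,j',d)$ a *constraint triple*. Call $\mu$ *$M$-admissible* if it is $M$-separated and $\mu_j\ge M\mu_{j'}^d$ for every constraint triple. Such vectors exist for every $M$: choose $\mu_r,\dots,\mu_1$ in turn.

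**Lemma 3.1.** Let $Y\subset X_0$ be bounded. If $M$ is sufficiently large, then $w+z(\mu)\in X$ for all $w\in Y$ and all $M$-admissible $\mu$.

**Proof.** Only constraints of the second kind need checking. At $x=w+z(\mu)$, Lemma 2.3 and (3) give

$$
\varphi(x)=O(\mu_j/M),\qquad g(0)+c^Tx=\mu_j\big(c^Tt_j+O(1/M)\big).\qquad\square
$$

We next linearize the norms that are unbounded along the sequence. Let $I$ be the set of $i$ with $j_i=\iota(S_i)\le r$. For $i\in I$, apply Lemma 2.2 at $a=S_it_{j_i}$, let $\sigma_i$ be the gradient there, and put

$$
e_i(x)=\|S_ix\|_{p_i}-\sigma_i^TS_ix\ge0,\qquad G=F-\sum_{i\in I}e_i .
$$

Associate with $i$ the two pairs $(L,q)=(B_1S_i,2)$ and $(B_2S_i,p_i)$. Both satisfy $\iota(L)>j_i$. By (3) and homogeneity,

$$
e_i(x)\asymp\sum_{(L,q)}\frac{\|Lx\|^q}{\mu_{j_i}^{\,q-1}},\qquad x=w+z(\mu),\tag{6}
$$

for $w$ in a bounded set and $M$-separated $\mu$, provided that $M$ is large.

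Fix $N$ larger than all the numbers $d$ and $q/(q-1)$ that occur, and larger than one. Put $\mu_j(\tau)=\tau^{N^{r-j}}$ for $j\le r$. For each $M$, this vector is $M$-admissible when $\tau$ is large. Also, at $x=w+z(\mu(\tau))$, we have $\|Lx\|\lesssim\mu_{j_i+1}\le\mu_{j_i}^{1/N}$, so the right side of (6) tends to zero. Lemma 3.1 therefore gives

$$
\liminf_{\tau\to\infty}G\big(w+z(\mu(\tau))\big)\ge\bar F\quad\text{for every }w\in X_0.\tag{7}
$$

**Lemma 3.2.** There is an affine map $\ell=(\ell_1,\dots,\ell_r)$ such that, for all $w\in\mathbb R^n$ and $\mu\in\mathbb R^r$,

$$
G(w+z(\mu))=G(w)+\sum_j\mu_j\ell_j(w).\tag{8}
$$

In case (a), $\ell$ is constant.

**Proof.** The function $G-f$ is the sum of a linear function and a function invariant under $T$. It is therefore enough to examine $f$.

*Case (a).* Write $f$ as an affine function plus a polynomial $\varphi$ as in Lemma 2.3. The function $\psi=F-\varphi$ is convex, and $\psi(x^\nu)\le C-c_0\rho(x^\nu)$ for some $c_0>0$. Fix $\bar x\in X$. For $0<\theta<1$,

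$$
\varphi(\theta x^\nu+(1-\theta)\bar x)\lesssim1+\theta^2\rho(x^\nu),
$$

uniformly in $\theta$ and $\nu$. Hence

$$
\bar F\le F(\theta x^\nu+(1-\theta)\bar x)\le C'+(C'\theta^2-c_0\theta)\rho(x^\nu).
$$

A small fixed $\theta$ shows that $\rho(x^\nu)$ is bounded. By (4) and Lemma 2.3, $\varphi$ is invariant under $T$. This gives (8) with constant $\ell$.

*Case (b).* Let $D$ be the Hessian of $f$, and put $\omega(x)=x^TDx$. We must show that $\omega$ vanishes on $T$.

Let $K$ be the recession cone of $X=P$. Since $F$ is bounded below and $F-\omega/2$ grows at most linearly, $\omega\ge0$ on $K$. Considering $\omega(u+\theta u')$ for small $\theta>0$, we obtain

$$
u,u'\in K,\quad\omega(u)=0\quad\Longrightarrow\quad u^TDu'\ge0.\tag{9}
$$

For a large fixed $M$, the vectors $u_j=\sum_{a\le j}M^{j-a}t_a$, $1\le j\le r$, belong to $K$. Indeed, for each constraint, the first nonzero number among $c^Tt_1,\dots,c^Tt_r$, if any, is positive. The $u_j$ form a basis of $T$.

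By Lemma 3.1, there is a fixed $\mu^0$ such that the bounded sequence $w^\nu=y^\nu+z(\mu^0)$ lies in $X$. Convexity of $F-\omega/2$ gives

$$
\bar F\le F\big(\tfrac12x^\nu+\tfrac12w^\nu\big)\le\tfrac12F(x^\nu)+\tfrac12F(w^\nu)-\tfrac18\omega(x^\nu-w^\nu).
$$

Thus $\omega(x^\nu-w^\nu)$ is bounded above. Since $t_j=u_j-Mu_{j-1}$, with $u_0=0$, we can write

$$
x^\nu-w^\nu=\sum_j\alpha_j^\nu u_j,\qquad\alpha_j^\nu/\lambda_j^\nu\to1 .
$$

Suppose that $\omega(u_j)>0$ for some $j$, and take the least such $j$. By (9), for large $\nu$,

$$
\omega(x^\nu-w^\nu)\ge\omega\Big(\sum_{a\ge j}\alpha_a^\nu u_a\Big)=(\lambda_j^\nu)^2\big(\omega(u_j)+o(1)\big)\to\infty,
$$

a contradiction. Hence every $\omega(u_j)$ is zero, and every $u_a^TDu_b$ is nonnegative by (9). Boundedness above now forces all the $u_a^TDu_b$ to vanish. □

The next lemma is the main step. It shows that the rest of the objective cannot offset the errors $e_i$, even when $f$ is indefinite.

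**Lemma 3.3.** We have $G=\bar F$ on $y+T$, and $G(x^\nu)\ge\bar F$ for all large $\nu$.

**Proof.** By (7) and (8), each $w\in X_0$ satisfies one of the following:

(i) $\ell(w)=0$ and $G(w)\ge\bar F$;

(ii) $\ell(w)\neq0$, and its first nonzero component is positive.

In case (ii), $\sum_j\lambda_j^\nu\ell_j(w)\to+\infty$. Note also that $G(x^\nu)\le F(x^\nu)$ is bounded above.

We claim that there are points $\hat y^\nu\in X_0$ such that, for large $\nu$,

$$
\hat y^\nu\to y,\qquad\ell(\hat y^\nu)=0,\qquad G(x^\nu)\ge G(\hat y^\nu).\tag{10}
$$

In case (a), $\ell$ is constant. It must be zero, since otherwise $G(x^\nu)\to\infty$. Take $\hat y^\nu=y^\nu$.

In case (b), let $Y$ be the intersection of $X_0$ with a cube containing all the $y^\nu$. This is a polytope. If all its vertices are of type (i), take $\hat y^\nu=y^\nu$ again. Otherwise, let $\Lambda_\nu$ be the minimum of $\sum_j\lambda_j^\nu\ell_j(w)$ over the finitely many vertices of type (ii). Then $\Lambda_\nu\to\infty$. Some vertex is of type (i), since otherwise $G(x^\nu)\ge G(y^\nu)+\Lambda_\nu\to\infty$. We may therefore write

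$$
y^\nu=(1-\theta_\nu)\hat y^\nu+\theta_\nu\tilde y^\nu,\qquad0\le\theta_\nu\le1,
$$

where $\hat y^\nu$ and $\tilde y^\nu$ are convex combinations of vertices of types (i) and (ii), respectively. Since $\ell$ is affine, $\ell(\hat y^\nu)=0$. Since $G$ is Lipschitz on $Y$, (8) gives

$$
G(x^\nu)\ge G(y^\nu)+\Lambda_\nu\theta_\nu\ge G(\hat y^\nu)+(\Lambda_\nu-C)\theta_\nu .
$$

It follows that $\theta_\nu\to0$ and that (10) holds.

In both cases, (i) and (10) yield

$$
\bar F\le G(\hat y^\nu)\le G(x^\nu)\le F(x^\nu)\to\bar F .
$$

Thus $G(y)=\bar F$ and $\ell(y)=0$, and (8) completes the proof. □

**Theorem 3.1.** Let Condition 1.1 hold, and let $\bar F$ be finite. Then there is $\beta\in E$ such that

$$
R(\epsilon)\asymp\epsilon^{-\beta},\qquad0<\epsilon\le1 .
$$

**Proof.** Take any sequence $\epsilon_\nu\to0$, and let $x^\nu$ attain the minimum defining $R(\epsilon_\nu)$. Pass to a subsequence of the form (2), and use the notation above. Lemma 3.3 gives $\sum_{i\in I}e_i(x^\nu)\le\epsilon_\nu$ for large $\nu$. Hence, by (4) and (6),

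$$
(\lambda^\nu_{j'})^q\lesssim\epsilon_\nu(\lambda^\nu_{j_i})^{q-1}\tag{11}
$$

for every pair $(L,q)$ of a norm $i\in I$ with $j'=\iota(L)\le r+1$.

Form a directed graph on $\{1,\dots,r+1\}$ with the following labelled arcs:

- an arc from $j_i$ to $j'$, labelled by the map (1a), for each pair in (11);
- an arc from $j$ to $j'$, labelled by the map (1b), for each constraint triple $(j,j',d)$;
- an arc from $j$ to $j+1$, labelled by the identity, for each $j\le r$.

Every arc leads to a larger index. Put $\beta_{r+1}=0$. For $j=r,\dots,1$, let $\beta_j$ be the largest value of a label at $\beta_{j'}$, taken over all arcs from $j$ to any vertex $j'$.

Thus $\beta_1$ is obtained from $0$ by applying, in reverse order, the labels on a path from $1$ to $r+1$. All arcs belonging to a given norm or constraint leave the same vertex, so the path uses at most one of them. The path has at most $r\le n$ arcs. If $r=n$, then $y=0$, and only the identity arc enters $r+1$. In every case, there are at most $n-1$ labels other than the identity. Hence $\beta_1\in E$.

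Backward induction, using (5), (11) and $\lambda_j^\nu\ge\lambda_{j+1}^\nu$, gives $\lambda_j^\nu\gtrsim\epsilon_\nu^{-\beta_j}$. In particular,

$$
R(\epsilon_\nu)\gtrsim\epsilon_\nu^{-\beta_1}\quad\text{along the subsequence.}\tag{12}
$$

For the upper bound, fix an $M$-admissible vector $(C_1,\dots,C_r)$ with $M$ large. For $0<\epsilon\le1$, put

$$
\mu_j=C_j\epsilon^{-\beta_j},\qquad x(\epsilon)=y+z(\mu).
$$

We have $\beta_j\ge\beta_{j+1}$, and $\beta_j\ge d\beta_{j'}$ for each constraint triple. Thus $\mu$ is $M$-admissible, and $x(\epsilon)\in X$ by Lemma 3.1. By Lemma 3.3,

$$
F(x(\epsilon))=\bar F+\sum_{i\in I}e_i(x(\epsilon)).
$$

In (6), a term with $\iota(L)=\infty$ vanishes at $x(\epsilon)$. A term with $j'=\iota(L)\le r+1$ is at most a constant times

$$
\epsilon^{(q-1)\beta_{j_i}-q\beta_{j'}}\le\epsilon .
$$

Hence $F(x(\epsilon))\le\bar F+C\epsilon$ and $\|x(\epsilon)\|\lesssim\epsilon^{-\beta_1}$. After rescaling $\epsilon$, we obtain

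$$
R(\epsilon)\lesssim\epsilon^{-\beta_1}\quad\text{for all }0<\epsilon\le1.\tag{13}
$$

By (12) and (13), $\beta_1$ is the least number $\beta$ for which $R(\epsilon)=O(\epsilon^{-\beta})$. It is therefore independent of the sequence chosen. If $\liminf_{\epsilon\to0}\epsilon^{\beta}R(\epsilon)$ were zero, a sequence realizing this limit would contradict (12). □

## 4. Nonexistence Results

**Theorem 4.1.** Let $n$, $p_1,\dots,p_k$ and $d_1,\dots,d_m$ be given. For every $\beta\in E$, there is a program (P) with these parameters, and with $f$ linear, such that $R(\epsilon)\asymp\epsilon^{-\beta}$.

**Proof.** For $\beta=0$, take $F=0$. Otherwise, there are numbers

$$
0=\gamma_0<\gamma_1<\dots<\gamma_r=\beta,\qquad r\le n-1,
$$

each obtained from its predecessor by a map (1a) or (1b), with no norm or constraint used twice. Let $J$ be the set of steps of type (1a). Note that $1\in J$. If step $j\in J$ uses the $p$-norm with the value $q$, define

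$$
\eta_j(a,b)=\begin{cases}\|(a,b)\|_p-b,&q=p,\\2^{-1/p}\|(b+a,b-a)\|_p-b,&q=2\ne p.\end{cases}
$$

This function is sublinear and nonnegative, and it is positive when $a\ne0$. Taylor's formula gives $\eta_j(a,1)\asymp|a|^q$ for small $a$. By homogeneity and compactness,

$$
\eta_j(a,b)\asymp\frac{|a|^q}{(|a|+b)^{q-1}},\qquad b\ge0,\quad(a,b)\ne0.\tag{14}
$$

Consider the program

$$
\begin{aligned}&\text{minimize}\quad\Phi(x)=\sum_{j\in J}\eta_j(x_{j-1},x_j),\\&\text{subject to}\quad x_0=1,\quad x_1,\dots,x_r\ge0,\quad1+x_j-x_{j-1}^{d}\ge0\quad(j\notin J),\end{aligned}\tag{15}
$$

where $d$ is the factor used in step $j$. Unused variables are fixed at zero, unused $S_i$ are zero, and unused $g_l$ equal one. This program has the required form, with $f=-\sum_{j\in J}x_j$.

The point with $x_j=\epsilon^{-\gamma_j}$ is feasible, and $\Phi\lesssim\epsilon$ there by (14). Hence the optimal value is zero, and $R(\epsilon)\lesssim\epsilon^{-\beta}$.

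Conversely, let $x$ be feasible with $\Phi(x)\le\epsilon$, where $\epsilon$ is small. We show by induction that $x_j\gtrsim\epsilon^{-\gamma_j}$. To start the induction, we need only $x_0\ge1/2$. If $j\notin J$, then $\gamma_{j-1}>0$, and the assertion follows from $x_j\ge x_{j-1}^d-1$. If $j\in J$, then (14) gives

$$
x_{j-1}+x_j\gtrsim x_{j-1}(x_{j-1}/\epsilon)^{1/(q-1)}.
$$

The last factor tends to infinity, so $x_j\gtrsim(x_{j-1}^q/\epsilon)^{1/(q-1)}\gtrsim\epsilon^{-\gamma_j}$. Taking $j=r$ proves the lower bound. □

**Corollary 4.1.** Let all $p_i$ and all $d_l$ equal $2$. The positive exponents occurring under Condition 1.1 are exactly the integers whose binary expansions have at most $k$ ones, at most $m$ zeros, and at most $n-1$ digits. If $n>k+m$, the largest exponent is $2^m(2^k-1)$.

**Proof.** The map (1a) appends the binary digit $1$, and (1b) appends the digit $0$. Apply Theorems 3.1 and 4.1. □

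**Remark 4.1.** Theorem 1 of Ref. 2 concerns $\frac12x^TDx+h(x)$, with $h$ sublinear, on a polyhedron $\{x:Ax\le b\}$. It asserts that a finite infimum is attained, provided that

$$
At\le0,\quad t^TDt=0,\quad h(t)\le0\quad\Longrightarrow\quad h(t)+h(-t)=0 .
$$

This assertion is false. Take (15) with $J=\{1,\dots,r\}$, and replace $f$ by the quadratic form $-x_0\sum_{j\ge1}x_j$, which agrees with $f$ on the feasible set. Here $h$ is a norm on $\mathbb R^{r+1}$, so the hypothesis holds, but the infimum is not attained. Every exponent allowed in case (b) arises in this way. The case $r=1$ also contradicts parts (ii) and (iii) of Corollary 1 of Ref. 2.

The error lies in Lemma 1 of that paper. Its conclusion $h(t)\le0$ overlooks the possibility that the quadratic term is negative and of linear size along a minimizing sequence.

Two further examples show that the restrictions in Theorem 3.1 are needed.

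**Example 4.1.** When $h=0$, a finite infimum is also attained by a quadratic under linear constraints and one convex polynomial constraint (Refs. 14–15), and by a cubic on a polyhedron (Ref. 16). Theorem 3.1 extends to neither class. Consider

$$
F=\tfrac12w(z+1)-v-z+\sqrt{z^2+x_0^2},\qquad x_0=1,\quad z\ge0,\quad w\ge v^2 .
$$

For fixed $z$, the minimum occurs at $v=1/(z+1)$, $w=v^2$, and equals

$$
\frac1{\sqrt{z^2+1}+z}-\frac1{2z+2}.
$$

This is positive and asymptotic to $1/(2z^2)$. Hence $R(\epsilon)\asymp\epsilon^{-1/2}$, although $E=\{0,1,2\}$. Substituting $v^2$ for $w$ gives the same exponent for a cubic $f$ on a polyhedron.

**Example 4.2.** If a maximum is allowed in place of a sum, Euclidean norms produce every positive rational exponent $a/b$ under linear constraints. The construction is modelled on the "mild" example of Ref. 9. Put $N=a+b$, and minimize

$$
F(u)=\max\Big\{u_0,\ \max_{0<j<N}\big[\|(2u_j,u_{j-1}-u_{j+1})\|-u_{j-1}-u_{j+1}\big]\Big\}
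$$

over $u=(u_0,\dots,u_N)\ge0$ with $u_b=1$. Here $F\ge0$, and the point $u_j=\epsilon^{1-j/b}$ has value $\epsilon$.

Conversely, $F(u)\le\epsilon$ implies $u_j^2\le(u_{j-1}+\epsilon/2)(u_{j+1}+\epsilon/2)$. With $w_j=u_j+\epsilon$, this gives $w_j^2\le4w_{j-1}w_{j+1}$, so the sequence $2^{j^2}w_j$ is log-convex. Therefore $1\le w_b\lesssim w_0^{a/N}w_N^{b/N}$. Since $w_0\le2\epsilon$, we conclude that $R(\epsilon)\asymp\epsilon^{-a/b}$.

## 5. Duality Theory

Now let $f$ be convex and let $P$ be the nonnegative orthant, so that its polar in the sense of Ref. 1 is $P^*=P$. Let $S=\{s:s^Tx\le h(x)\text{ for all }x\}$, and let $A(x)$ be the matrix with columns $\nabla g_l(x)$. The dual program of Ref. 1 is

$$
\text{(D):}\qquad\begin{aligned}&\text{maximize}\quad f(x)-u^Tg(x)-x^T\big(\nabla f(x)-A(x)u\big),\\&\text{subject to}\quad\nabla f(x)-A(x)u+s\in P^*,\quad u\ge0,\quad s\in S.\end{aligned}
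$$

By Theorem 4.1 of Ref. 1, every feasible value of (D) is at most $\bar F$. Theorem 4.3 of Ref. 1 gives optimal solutions of both programs if some $\bar x\in P$ satisfies $g(\bar x)>0$ and $\partial F(\bar x)\cap\operatorname{int}P^*\ne\emptyset$. Remark 4.1 there describes this as a feasibility assumption. We show that every exponent becomes possible when $\operatorname{int}P^*$ is replaced by $P^*$.

**Theorem 5.1.** For every positive $\beta\in E$, there is a program (P) with the given $p_i$ and $d_l$, in at most $n+1$ variables, with $f$ a convex quadratic and $P$ the nonnegative orthant, such that:

(i) some $\bar x\in P$ satisfies $g(\bar x)>0$ and $\partial F(\bar x)\cap P^*\ne\emptyset$;

(ii) (D) has an optimal solution, with value $\bar F$;

(iii) $R(\epsilon)\asymp\epsilon^{-\beta}$, so that (P) has no optimal solution.

**Proof.** Use nonnegative variables $(v,w,x_1,\dots,x_r)$. In (15), drop the condition $x_0=1$, substitute $v-w$ for $x_0$, and take

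$$
F=(v-1)^2+w+\Phi,\qquad f=(v-1)^2+w-\sum_{j\in J}x_j .
$$

Then $F\ge0$. Setting $v=1$, $w=0$ recovers (15), so $\bar F=0$ and $R(\epsilon)\lesssim\epsilon^{-\beta}$. For small $\epsilon$, the inequality $F\le\epsilon$ implies $v-w\ge1/2$ and $\Phi\le\epsilon$. The lower bound in the proof of Theorem 4.1 therefore applies. This proves (iii).

At $\bar x=(1,1,0,\dots,0)$, every $g_l$ equals one, and the nonnegative convex function $\Phi$ vanishes. Hence $(0,1,0,\dots,0)\in\partial F(\bar x)\cap P^*$, which proves (i).

Finally, let $s$ represent the linear form $\sum_{j\in J}x_j$. Since $\Phi\ge0$ everywhere, $s\in S$. At $x=(1,0,\dots,0)$ and $u=0$, we have $\nabla f(x)+s=(0,1,0,\dots,0)\in P^*$, and the dual objective is zero. Weak duality gives (ii). □

The search for existence theorems in Ref. 1 was motivated by the proximal point algorithm. When existence fails, the exponent $\beta$ determines the exact speed of this algorithm. The upper bound below is the standard estimate of Güler (Ref. 17).

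**Corollary 5.1.** Let Condition 1.1(a) hold, with $P$ any polyhedron, and let the exponent $\beta$ of Theorem 3.1 be positive. Fix $c>0$ and $x^0\in X$, and let $x^{N+1}$ minimize $F(x)+\|x-x^N\|^2/(2c)$ over $X$. Then

$$
F(x^N)-\bar F\asymp N^{-1/(2\beta+1)},\qquad N\geq1 .
$$

**Proof.** Put $\delta_N=F(x^N)-\bar F>0$. By strong convexity, for every $x\in X$,

$$
2c\big(F(x^{N+1})-F(x)\big)\le\|x-x^N\|^2-\|x-x^{N+1}\|^2-\|x^{N+1}-x^N\|^2 .
$$

Taking $x=x^N$ gives $\|x^{N+1}-x^N\|^2\le c(\delta_N-\delta_{N+1})$, so $\delta_N$ is nonincreasing. Taking an $\epsilon$-optimal $x$ of least norm and summing gives $\delta_N\le\epsilon+C\epsilon^{-2\beta}/N$. Hence $\delta_N\lesssim N^{-1/(2\beta+1)}$.

By the Cauchy–Schwarz inequality, the total length of the steps from $N$ to $2N$ is at most $(cN\delta_N)^{1/2}\lesssim N^{\beta/(2\beta+1)}$. Summing over dyadic blocks, we obtain, for large $N$,

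$$
\delta_N^{-\beta}\lesssim R(\delta_N)\le1+\|x^N\|\lesssim N^{\beta/(2\beta+1)},
$$

which is the required lower bound. □
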